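\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{thmtools,thm-restate,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Attainable Maximin Shares Can Be Incompatible with EF1,\\ Even After Ordinal Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that indivisible goods can be divided among $n$ additive agents so that everyone receives her maximin share (MMS). Can this be done by an allocation that is also envy-free up to one good (EF1)? We show that the answer is no, even for ordered instances and even after an ordinal relaxation of the shares.

For every sufficiently large $n$ and some $k=\Theta(\log^* n)$, we construct (i) an ordered instance that has an exact MMS allocation, but in which every EF1 allocation, partial or complete, leaves more than $k$ agents below their $1$-out-of-$(n+k)$ MMS; and (ii) a top-$n$ instance with no allocation that is both EF1 and $1$-out-of-$(n+k)$ MMS, although its ordered version has a complete allocation that is both EFX and exactly MMS. Both results extend to any fixed multiplicative approximation of envy-freeness up to any fixed number of goods, and both build on a recent theorem of Farhat. Without that theorem, we give (iii) for every $n\geq 3$, an ordered instance whose only MMS allocation is not EFX.
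\end{abstract}

\section{Introduction}

A set $M$ of $m$ indivisible goods is to be divided among a set $N$ of $n$ agents with additive valuations. An agent can judge her bundle in two ways. Under a \emph{share-based} notion, she compares it with a threshold that depends only on her own valuation. Under an \emph{envy-based} notion, she compares it with the bundles of the others.

The standard threshold is the \emph{maximin share} (MMS) \cite{Bud11}, the value an agent secures by cutting $M$ into $n$ bundles and taking the worst. It cannot always be given to everyone \cite{KPW18}. Cutting into $d\geq n$ bundles gives its ordinal relaxation, the \emph{$1$-out-of-$d$ MMS}. The standard envy-based notions are envy-freeness up to one good (EF1) \cite{LMMS04,Bud11} and up to any good (EFX) \cite{CKM19}.

Akrami and Reichert \cite{AR26} began the study of ordinal shares in combination with envy-based notions. For \emph{ordered} instances, in which all agents rank the goods alike, they obtain EFX with $d=\lceil 3n/2\rceil$ and EF1 with $d=4\lceil n/3\rceil$. For \emph{top-$n$} instances, in which the agents agree on the set of the $n$ best goods, they obtain partial EFX and complete EF1 allocations with $d=\lceil 3n/2\rceil$. Hosseini and Pathak \cite{HP26} then obtained EF1 with $d=\lfloor\varphi n\rfloor$ for all additive instances, where $\varphi$ is the golden ratio. Akrami and Reichert ask for the limits of such combinations. They also remark that no reduction to ordered instances is known for envy-based notions.

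The strongest limit we know of is due to Farhat \cite{Far26}, who shows that $1$-out-of-$d$ MMS allocations can fail to exist for $d=n+\Omega(\log^* n)$. This bound does not involve envy, since in his instances the shares cannot be met at all. It leaves open the best conceivable form of compatibility: that every MMS or ordinal MMS guarantee attainable in an instance is attainable there together with EF1.

\subsection{Our Results}

We rule out this form of compatibility. To our knowledge, no additive instance was previously known that has an MMS allocation but no MMS allocation that is EF1. Throughout, allocations may be partial unless they are called complete. An allocation is \emph{$\alpha$-EF$r$} if every agent values her own bundle at least $\alpha$ times as much as any other bundle, once at most $r$ suitable goods are removed from the latter.

Our main result shows that the conflict persists when we add bundles, exempt agents, and weaken EF1, all at once.

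\begin{restatable}{theorem}{thmMain}\label{thm:main}
Let $k,q\geq1$ and $n$ be integers with $\log^* n\geq 10^5kq^2$. There is an ordered instance with $n$ agents, strictly positive values, and at most three distinct valuations, such that:
\begin{enumerate}[label=(\alph*)]
\item It has a complete MMS allocation.
\item Every allocation that leaves at most $k$ agents below their $1$-out-of-$(n+k)$ MMS gives more than $q$ goods to one agent, and at most two goods to another agent who values all goods equally. In particular, no such allocation is $\alpha$-EF$r$ if $\alpha(q+1-r)>2$.
\end{enumerate}
\end{restatable}

For EF1, take $q=3$ and $k=\lfloor \log^* n/(9\cdot10^5)\rfloor$. Thus none of the three theorems of \cite{AR26} can be improved to $d=n+o(\log^* n)$, \emph{even under the promise that an exact MMS allocation exists}.

If we allow zero values, no function of $n$ bounds the number of goods that have to be removed.

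\begin{restatable}{theorem}{thmUnbounded}\label{thm:unbounded}
Let $k\geq2$ and $n$ be integers with $\log^* n\geq10^5k$. For every integer $r\geq 1$, there is an ordered instance with $n$ agents that has a complete MMS allocation, but no allocation that is both $1$-out-of-$(n+k)$ MMS and $(2/k)$-EF$r$.
\end{restatable}

Our next result concerns the reduction to ordered instances. The \emph{ordered version} of an instance is obtained by sorting each agent's values along one common order of the goods. Share guarantees always transfer back from the ordered version \cite{BL16,BK20}. We show that simultaneous guarantees need not transfer back, whatever procedure is used.

\begin{restatable}{theorem}{thmTop}\label{thm:top}
Let $k\geq1$, $L\geq2$ and $n$ be integers with $\log^* n\geq10^5(k+L^2)$. There is a top-$n$ instance with $n$ agents such that:
\begin{enumerate}[label=(\alph*)]
\item Its ordered version has a complete allocation that is both MMS and EFX.
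\item If $\alpha(3L-2-r)>3$, the instance itself has no allocation that is both $1$-out-of-$(n+k)$ MMS and $\alpha$-EF$r$. For $L=3$, this includes EF1.
\end{enumerate}
\end{restatable}

These theorems need a very large number of agents. For EFX and exact MMS, three agents are enough.

\begin{restatable}{theorem}{thmEFX}\label{thm:efx}
For every $n\geq3$, there is an ordered instance with $n$ agents and strictly positive values that has exactly one MMS allocation, and this allocation is not EFX.
\end{restatable}

The bound $n\geq3$ is tight, because for two agents the cut-and-choose protocol of \cite{PR20} gives both properties.

As a worst-case bound on $d$ over all instances, Theorem~\ref{thm:main} has the same order as Farhat's bound. What is new is that the bound holds on instances where the shares alone require no relaxation, so the entire loss is caused by the envy constraint.

\subsection{Technical Contribution}

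To create unavoidable envy, we add agents who only count goods, and we force other agents to hold many goods of tiny value. There are two difficulties.

First, a counting agent adds a bundle to everyone's maximin partition but consumes almost nothing. The other agents therefore appear to have goods to spare, and one spare good could replace a whole pile of tiny ones. We remove this freedom with Farhat's theorem. His instance has two valuations. It is feasible when all agents have the same valuation, and infeasible when the two groups are balanced. We change the valuation of one agent at a time and stop just before feasibility is lost. After deleting at most three goods, we obtain a feasible instance in which no good can be spared.

Second, the instance must be feasible for the shares computed with $n$ bundles, and must leave no freedom for the shares computed with $n+k$ bundles. We make these shares equal by adding goods that are each worth exactly one share. We then split some of these goods into a slightly smaller good and many tiny ones. As nothing can be spared, the shares force the pieces to be put back together.

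Farhat's theorem enters as a black box, and only in Lemma~\ref{lem:core}. Theorem~\ref{thm:efx} does not use it. Its proof follows the method of \cite{KPW18}: start from a common valuation with very few equal partitions, and perturb it separately for each agent.

\subsection{Further Related Work}

Multiplicative approximations of MMS have been combined with envy-based notions in \cite{AMN20,CKMS21,AR25}, and for submodular valuations in \cite{FF26}. Without envy constraints, ordinal guarantees include $d=\lfloor3n/2\rfloor$ \cite{HSS22} and $d=4\lceil n/3\rceil$ \cite{AGST24}. Feige and Grinberg recently obtained $d=n+O(\log^2n)$; see \cite[Section 2.3]{Far26}. Multiplicative impossibility results for MMS alone appear in \cite{FST21,EG26,FG26}. Farhat's construction adapts a pair of competing trees from OpenAI's work on bin packing.

It is well known that an individual MMS allocation need not be EF1, and conversely \cite{ABM18,GS25}. Such examples do not exclude that another allocation has both properties. The closest incompatibility result we know is that of Barman, Ebadian, Latifian and Shah \cite{BELS24}, in which EF1 and MMS are required with respect to two different valuation profiles. Here both refer to the same profile.

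\section{Definitions and Notation}

An instance is a triple $(M,N,(v_i)_{i\in N})$, where each $v_i:2^M\to\mathbb R_{\geq0}$ is additive. An \emph{allocation} is a tuple $(A_i)_{i\in N}$ of disjoint subsets of $M$. It is \emph{complete} if their union is $M$. We write $[n]=\{1,\dots,n\}$. By $\log^* n$ we denote the number of times that $\log_2$ must be applied to $n$ to reach a value of at most $1$.

\begin{definition}
The \emph{$1$-out-of-$d$ MMS} of agent $i$ is
\[\mu_i^d=\max_{(P_1,\dots,P_d)}\ \min_{j\in[d]}v_i(P_j),\]
where the maximum ranges over the partitions of $M$ into $d$ bundles. An allocation is \emph{$1$-out-of-$d$ MMS} if $v_i(A_i)\geq\mu_i^d$ for all $i$. For $d=n$, we call it \emph{MMS}.
\end{definition}

Merging two bundles shows that $\mu_i^{d+1}\leq\mu_i^d$.

\begin{definition}
An allocation is \emph{EFX} if $v_i(A_i)\geq v_i(A_j\setminus\{g\})$ for all $i,j$ and all $g\in A_j$. For $\alpha\in(0,1]$ and an integer $r\geq1$, it is \emph{$\alpha$-EF$r$} if for all $i,j$ there is $R\subseteq A_j$ with $|R|\leq r$ and $v_i(A_i)\geq\alpha\, v_i(A_j\setminus R)$. The case $\alpha=r=1$ is \emph{EF1}.
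\end{definition}

\begin{definition}
An instance is \emph{ordered} if the goods can be listed as $g_1,\dots,g_m$ with $v_i(g_1)\geq\dots\geq v_i(g_m)$ for all $i$. It is \emph{top-$n$} if there is a set $T$ of $n$ goods with $v_i(g)\geq v_i(h)$ for all agents $i$, all $g\in T$ and all $h\notin T$. The \emph{ordered version} of an instance has goods $g_1,\dots,g_m$, and agent $i$ values $g_j$ at the $j$-th largest of her original values.
\end{definition}

Every allocation of the ordered version yields an allocation of the original instance in which each agent receives at least the same value \cite{BL16}. To obtain it, let the owners of $g_1,g_2,\dots$ pick their favorite remaining goods in turn.

We use the following result. It is Theorem 1 of \cite{Far26} with $\varepsilon<1/12$, together with inequality (1) of that paper.

\begin{theorem}[Farhat \cite{Far26}]\label{thm:farhat}
For every integer $D$ with $\log^* D\geq6$, there are a set $G$ of $3D$ goods and additive valuations $w_1,w_2$ with the following properties.
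\begin{enumerate}[label=(\roman*)]
\item Every good has value strictly between $1/4$ and $1/2$ under both valuations.
\item For each $\ell\in\{1,2\}$, the set $G$ has a partition into $D$ triples of $w_\ell$-value exactly $1$.
\item If $\lfloor D/2\rfloor$ agents have valuation $w_1$ and $\lceil D/2\rceil$ agents have valuation $w_2$, then every allocation gives value less than $1$ to at least $(\log^* D-3)/1332$ agents.
\end{enumerate}
\end{theorem}

Passing to the ordered version preserves (i) and (ii), and by the picking argument above it preserves (iii). We therefore assume that $w_1$ and $w_2$ rank $G$ in the same order.

\section{\boldmath $1$-out-of-$(n+k)$ MMS Against EF1 for Ordered Instances}\label{sec:ordered}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:unbounded}. We first build an instance in which every good is needed, and then add tiny goods and counting agents to it.

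\subsection{Instances with No Good to Spare}

\begin{definition}
A \emph{$(D,U,P)$-core} is an ordered instance with $P$ agents, each having one of two valuations $w_1,w_2$. Its set of goods $C$ consists of $U$ \emph{units}, which have value $1$ under both valuations, and at most $3D$ \emph{basic goods}, whose values lie strictly between $1/4$ and $1/2$. A core agent is \emph{satisfied} if she receives value at least $1$. We require:
\begin{enumerate}[label=(C\arabic*)]
\item For each $\ell\in\{1,2\}$, there are $D-3$ disjoint triples of basic goods of $w_\ell$-value $1$.
\item Some allocation satisfies all agents.
\item Every allocation that satisfies all agents is complete.
\end{enumerate}
\end{definition}

In a core, any four goods satisfy any agent, and two basic goods satisfy no agent.

\begin{lemma}\label{lem:core}
Let $n,D,U,P$ be positive integers with $\log^* n\geq1400\,U$ and $n-U\leq D\leq P\leq D+U$. Then a $(D,U,P)$-core exists.
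\end{lemma}

\begin{proof}
Since $n\geq\log^* n\geq1400\,U$, we have $D\geq n/2\geq\log_2n$. Hence
\[\log^* D\geq\log^* n-1>1332\,U+3.\]
Take $G,w_1,w_2$ from Theorem~\ref{thm:farhat} and add $U$ units. Call $b\in\{0,\dots,P\}$ \emph{feasible} if these goods can simultaneously satisfy $P-b$ agents with valuation $w_1$ and $b$ agents with valuation $w_2$.

The number $0$ is feasible, because $w_1$ has $D$ triples and $U$ units of value $1$, and $P\leq D+U$. The number $\lceil D/2\rceil$ is not feasible. Indeed, since $P\geq D$, its population includes the $D$ agents of Theorem~\ref{thm:farhat}(iii). At most $U$ of them can hold a unit, so all the others would be satisfied from $G$. This contradicts $U<(\log^* D-3)/1332$.

Hence there is a feasible $b<\lceil D/2\rceil$ such that $b+1$ is not feasible. Fix the population given by $b$. Among the allocations that satisfy all its agents, choose one whose set $R$ of unallocated goods is as large as possible. We have $w_2(R)<1$. Otherwise we could replace an agent with valuation $w_1$ by an agent with valuation $w_2$ who holds $R$, and $b+1$ would be feasible. Thus $R$ contains no unit and at most three goods.

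Delete $R$. This destroys at most three triples of each partition, which gives (C1). The chosen allocation gives (C2), and the maximality of $|R|$ gives (C3).
\end{proof}

\begin{remark}
The proof needs only that more than $U$ agents fall short in Theorem~\ref{thm:farhat}(iii). Any improvement of that bound which keeps (i) and (ii) therefore carries over to Theorems~\ref{thm:main}--\ref{thm:top}.
\end{remark}

Leaving a few agents unsatisfied frees only a few goods.

\begin{lemma}\label{lem:spare}
If an allocation of a core satisfies all but at most $f$ agents, then at most $4f$ goods lie outside the bundles of the satisfied agents.
\end{lemma}

\begin{proof}
Otherwise, replace the bundle of each unsatisfied agent by four of these goods. All agents are then satisfied and a good is left over, contradicting (C3).
\end{proof}

The next lemma shows that the core itself contains no conflict between shares and envy.

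\begin{lemma}\label{lem:coreEFX}
Every core has a complete EFX allocation that satisfies all agents, and in which each bundle is a single unit or consists of three or four basic goods.
\end{lemma}

\begin{proof}
Consider any allocation that satisfies all agents. By (C3), it is complete, and no agent remains satisfied after dropping a good. Hence all its bundles have the stated form.

Among these allocations, choose $A$ to maximize the sum of $v_i(A_i)$ over the agents with $|A_i|=3$. Suppose that $v_i(A_j\setminus\{g\})>v_i(A_i)\geq1$ for some $g\in A_j$. Then $A_j$ consists of four basic goods. Give $A_j\setminus\{g\}$ to $i$ and $A_i\cup\{g\}$ to $j$. The latter bundle contains a unit or at least four goods, so all agents are still satisfied. Therefore $A_i\cup\{g\}$ also has the stated form, which forces $|A_i|=3$. The set of agents holding three goods is thus unchanged, and the value of $i$ has increased. This contradicts the choice of $A$.
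\end{proof}

\subsection{Adding Tiny Goods}

Fix a $(D,U,P)$-core and positive integers $t,q,Z$ with $t\leq U$ and $tq\leq Z$. Let $\gamma>0$ be the minimum of $1-w_\ell(S)$ over all $\ell\in\{1,2\}$ and all sets $S$ of basic goods with $w_\ell(S)<1$. Choose $\delta>0$ with
\[Z\delta<\min\{\gamma,1/4\}.\]

\begin{definition}
A \emph{$(t,q,Z)$-extension} of the core is obtained in three steps.
\begin{enumerate}
\item Choose $t$ units and lower their value to $1-q\delta$ for all core agents. We call them \emph{short units}.
\item Add $Z$ goods, called \emph{crumbs}. Each core agent values all crumbs at $\delta$, or all crumbs at $0$.
\item Add further agents, called \emph{outsiders}.
\end{enumerate}
\end{definition}

We keep the name $C$ for the set of goods other than crumbs. The core agents still share a ranking: first the unchanged units, then the short units, then the basic goods in their common order, and finally the crumbs.

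\begin{lemma}\label{lem:force}
Suppose that an allocation $A$ of a $(t,q,Z)$-extension satisfies all but at most $f$ core agents. Then:
\begin{enumerate}[label=(\alph*)]
\item The outsiders together hold at most $4f$ goods of $C$.
\item At least $t-8f$ core agents each hold a short unit and at least $q$ crumbs.
\end{enumerate}
\end{lemma}

\begin{proof}
For every satisfied core agent $i$, we define a set $B_i\subseteq A_i\cap C$. If $A_i$ contains a unit, short or not, let $B_i$ consist of one such unit. Otherwise let $B_i=A_i\cap C$. In the second case, $B_i$ is a set of basic goods of value at least $1-Z\delta>1-\gamma$, so its value is at least $1$.

In both cases, $B_i$ satisfies $i$ under the original values of the core. By Lemma~\ref{lem:spare}, the set $R=C\setminus\bigcup_iB_i$ has at most $4f$ goods. This proves (a).

At least $t-4f$ short units lie outside $R$. Each of them forms the set $B_i$ of a different agent. At most $4f$ of these agents hold a good of $R$ in $A$. For each of the others, $A_i\cap C$ is a single short unit, of value $1-q\delta$. Since she is satisfied, she also holds at least $q$ crumbs. This proves (b).
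\end{proof}

We now choose the number of units so that $n$ bundles and $n+k$ bundles give the same share.

\begin{lemma}\label{lem:shares}
Let $n,k,L,t,q,Z$ be positive integers with $L\leq Z$ and $tq\leq Z$. Put
\[U=Z+3k+10,\qquad D=n+k+3-U,\qquad P=n-L,\]
and assume $\log^* n\geq1400\,U$. Then a $(D,U,P)$-core exists. Consider a $(t,q,Z)$-extension of it with $L$ outsiders, in which all core agents value crumbs at $\delta$. This instance has $n$ agents and fewer than $3n$ goods, and $\mu_i^n=\mu_i^{n+k}=1$ for every core agent $i$.
\end{lemma}

\begin{proof}
Since $U\geq L+k+3$, we have $n-U\leq D\leq P\leq D+U$, so Lemma~\ref{lem:core} applies. Also $t\leq Z\leq U$, so the extension is defined.

A core agent $i$ has $D-3+U=n+k$ disjoint bundles of value $1$. These are the triples from (C1), the unchanged units, and the short units with $q$ crumbs each. Thus $\mu_i^{n+k}\geq1$.

For the upper bound, give weight $2$ to every unit, short or not, and weight $1$ to every other good. The total weight is at most
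\[3D+2U+Z=3n+3k+9-U+Z=3n-1.\]
In particular, there are fewer than $3n$ goods. Every partition into $n$ bundles has a bundle of weight at most $2$. Such a bundle is a single unit, or has at most two goods, each of value below $1/2$. Its value is therefore at most $1$, and $\mu_i^{n+k}\leq\mu_i^n\leq1$.
\end{proof}

\subsection{The Instances}

\thmMain*

\begin{proof}
Apply Lemma~\ref{lem:shares} with
\[L=t=(8q+5)k,\qquad Z=t(q+2).\]
Then $U\leq39kq^2+13k\leq52kq^2$, so $\log^* n\geq1400\,U$. Each of the $t$ outsiders values every good at $1$. The instance is ordered, all values are positive, and there are at most three distinct valuations. Since $m<3n$, an outsider has MMS $\lfloor m/n\rfloor\leq2$.

For (a), start from the allocation of Lemma~\ref{lem:coreEFX}. Add $q$ crumbs to each short unit, and give two crumbs to each outsider. This allocation is complete. It gives at least $1$ to every core agent and $2$ to every outsider, so it is MMS.

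For (b), recall that $\mu_i^{n+k}=1$ for every core agent. Hence Lemma~\ref{lem:force} applies with $f=k$. At least $t-8k\geq1$ core agents hold a short unit and at least $q$ crumbs, and so more than $q$ goods each. The number of goods held by all outsiders together is at most
\[4k+Z-(t-8k)q=2t+(8q+4)k<3t.\]
Thus some outsider receives at most two goods. After $r$ goods are removed from a bundle with more than $q$ goods, she still values it at $q+1-r$ or more. This violates $\alpha$-EF$r$ if $\alpha(q+1-r)>2$.
\end{proof}

In this proof there are fewer crumbs than units, which is why the crumbs do not raise any core agent's share. For Theorem~\ref{thm:unbounded} we need arbitrarily many crumbs. We let only one core agent value them, and we bound the increase in her share.

\thmUnbounded*

\begin{proof}
Put $U=9k+18$, $D=n+k+4-U$ and $P=n-1$. These numbers meet the conditions of Lemma~\ref{lem:core}. Take a $(D,U,P)$-core, and let $A$ be its allocation from Lemma~\ref{lem:coreEFX}. Let $z=\max\{6,r\}$, and form an extension with
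\[t=1,\qquad q=2kz,\qquad Z=(2k+2)z.\]
Let $s$ be the agent who holds the short unit in $A$. She values crumbs at $\delta$, and all other core agents value them at $0$. There is one outsider, who values every good at $1$. This is an ordered instance with $n$ agents.

We first bound the shares. The triples from (C1) and the unchanged units form $D-3+U-1=n+k$ disjoint bundles. Hence $\mu_i^{n+k}\geq1$ for every core agent $i$.

Now give weight $2$ to units, $1$ to basic goods, and $0$ to crumbs. The total weight is at most
\[3D+2U=3\bigl(n-(2k+2)\bigr).\]
In every partition into $n$ bundles, at least $2k+2$ bundles therefore have weight at most $2$. Apart from its crumbs, each of them is worth at most $1$ to a core agent. One of them contains at most $Z/(2k+2)=z$ crumbs. Thus $\mu_s^n\leq1+z\delta$, and $\mu_i^n\leq1$ for every other core agent. The MMS of the outsider is at most
\[\frac mn\leq\frac{3n+(2k+2)z}{n}\leq3+\frac z2\leq z,\]
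where we use $2k+2\leq n/2$ and $z\geq6$.

Extend $A$ by giving $z$ crumbs to the outsider and the other $(2k+1)z$ crumbs to $s$. Agent $s$ then has value $1-2kz\delta+(2k+1)z\delta=1+z\delta$. This is a complete MMS allocation.

Finally, consider any $1$-out-of-$(n+k)$ MMS allocation, and apply Lemma~\ref{lem:force} with $f=0$. Some core agent holds the short unit and at least $2kz$ crumbs, and the outsider holds no good of $C$. The outsider therefore has value at most $2z$. After any $r\leq z$ goods are removed from that core agent's bundle, more than $kz$ goods remain. So the allocation is not $(2/k)$-EF$r$.
\end{proof}

\section{\boldmath $1$-out-of-$(n+k)$ MMS Against EF1 for Top-$n$ Instances}

In this section, different outsiders value different groups of crumbs. The core needs nearly all crumbs, so it takes nearly all of some outsider's group. In the ordered version, the outsiders all value the same group, and the core can avoid it.

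\thmTop*

\begin{proof}
Apply Lemma~\ref{lem:shares} with the given $L$ and
\[t=1,\qquad q=3L(L-1),\qquad Z=3L^2.\]
Then $U=3L^2+3k+10\leq8(k+L^2)$, so $\log^* n\geq1400\,U$. Split the crumbs into groups $Y_1,\dots,Y_L$ of size $3L$. Outsider $j\in[L]$ values each good of $C\cup Y_j$ at $1$, and every other crumb at $0$.

All agents rank $C$ in the common order of the core agents, and weakly above all crumbs. As $D\geq n/2$, we have $|C|\geq3(D-3)+U\geq n$. Hence the instance is top-$n$.

For (a), list the goods of $C$ first, then $Y_1$, and then the other crumbs. Along this order, the ordered version leaves the core agents unchanged and gives every outsider the valuation of outsider $1$. Core agents have MMS $1$, and outsiders have MMS at most $2$, since $m<3n$.

Start from the allocation of Lemma~\ref{lem:coreEFX}. Add the $q$ crumbs of $Y_2\cup\dots\cup Y_L$ to the short unit, and call the resulting bundle $B$. Give three crumbs of $Y_1$ to each outsider. The allocation is complete. Every core agent has the same value as in the core, and every outsider has value $3$, so the allocation is MMS. We check EFX for the two kinds of agents.

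\textbf{Core agents.} A core agent has value at least $1$. She values $B$ at exactly $1$ and each outsider's bundle below $1$, so she envies none of these. Towards all other bundles, EFX holds by Lemma~\ref{lem:coreEFX}.

\textbf{Outsiders.} An outsider values $B$ at $1$ and each outsider's bundle at $3$. Every other bundle has at most four goods, so she values it at no more than $3$ once any good is removed.

For (b), consider a $1$-out-of-$(n+k)$ MMS allocation of the original instance, and apply Lemma~\ref{lem:force} with $f=0$. The outsiders hold no good of $C$. Some core agent $i$ holds the short unit and all but at most $Z-q=3L$ crumbs. There is therefore a group $Y_j$ with $|Y_j\setminus A_i|\leq3$. Outsider $j$ has value at most $3$, and she values $A_i$ at $1+(3L-3)=3L-2$ or more. Removing $r$ goods lowers this by at most $r$. Hence the allocation is not $\alpha$-EF$r$ if $\alpha(3L-2-r)>3$.
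\end{proof}

\section{Exact MMS Against EFX for Three or More Agents}

Fix $n\geq3$, and let $X$ be the set of all vectors $x=(x_0,x_1,\dots,x_n)$ with entries in $[n]$. For $j\in\{0,\dots,n\}$ and $b\in[n]$, we call $S_{j,b}=\{x\in X:x_j=b\}$ a \emph{slice in direction $j$}. Each slice has $n^n$ elements, and slices in different directions intersect. We first construct a valuation under which the slices are the only bundles of value $1$.

\begin{lemma}\label{lem:slices}
There is an additive valuation $w$ on $X$, with positive and pairwise distinct values, such that $w(S)=1$ if and only if $S$ is a slice.
\end{lemma}

\begin{proof}
Let $V\subseteq\mathbb R^X$ be the space of functions that sum to zero on every slice. Its orthogonal complement $V^\perp$ consists of the functions $x\mapsto\sum_jf_j(x_j)$. We take $w=n^{-n}+u$ with $u\in V$. Then every slice has value $1$, and $w$ is positive if $u$ is close to $0$.

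Let $S\subseteq X$ be a set that is not a slice. Suppose first that its indicator $\mathbf 1_S$ lies in $V^\perp$. If two of the functions $f_j$ were non-constant, their sum would take at least three values. So $\mathbf 1_S$ depends on at most one coordinate, and $S$ is a union of slices in one direction. Then $w(S)$ is the number of these slices, which is not $1$. If instead $\mathbf 1_S\notin V^\perp$, the equation $w(S)=1$ confines $u$ to an affine hyperplane of $V$.

Next, a non-constant function in $V^\perp$ has some non-constant $f_j$. It is then non-constant on each of the $n^n$ disjoint lines along which only coordinate $j$ varies, so it is nonzero at $n^n>2$ points or more. Hence $\mathbf 1_{\{x\}}-\mathbf 1_{\{y\}}\notin V^\perp$ for $x\neq y$. The equation $w(x)=w(y)$ thus also confines $u$ to a hyperplane of $V$.

Finitely many hyperplanes cannot cover a neighborhood of $0$ in $V$, so a suitable $u$ exists.
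\end{proof}

We use direction $i\in[n]$ for the maximin partition of agent $i$, and direction $0$ for the only MMS allocation.

\thmEFX*

\begin{proof}
For $b\in[n]$, let $e_b\in\mathbb R^n$ have entry $2(n-1)$ in position $b$ and $-2$ elsewhere. For each agent $i\in[n]$ and each direction $j$, we define a vector $a_{i,j}\in\mathbb R^n$ whose entries sum to zero. For $j\in[n]$, let $a_{j,j}=0$, and let $a_{i,j}=e_1$ for $i\neq j$. For direction $0$, let
\[a_{1,0}=(-1,-2,3,0,\dots,0),\qquad a_{2,0}=(2,0,-2,0,\dots,0),\qquad a_{i,0}=e_i\quad(i\geq3).\]
The goods are the elements of $X$ and one further good $c$. With $w$ from Lemma~\ref{lem:slices}, put
\[v_i(x)=w(x)+\varepsilon n^{-n}\sum_{j=0}^na_{i,j}(x_j)\quad(x\in X),\qquad v_i(c)=\varepsilon.\]
Since each vector sums to zero,
\[v_i(S_{j,b})=1+\varepsilon\, a_{i,j}(b).\]
Choose $\varepsilon>0$ small enough that two conditions hold for every $i$. First, $v_i$ is positive, ranks $X$ as $w$ does, and ranks $c$ last. Second, $v_i(S\cup\{c\})<1$ for every $S\subseteq X$ with $w(S)<1$. By the first condition, the instance is ordered.

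Consider $n$ disjoint bundles, each worth at least $1$ to some agent. By the second condition, each meets $X$ in a set of $w$-value at least $1$. Since $w(X)=n$, all these sets have $w$-value exactly $1$. They are therefore the $n$ slices of one direction.

We claim that $\mu_i^n=1$ for every $i$. Agent $i$ values all slices in direction $i$ at exactly $1$, and $c$ can improve only one of them. In every other direction, she values some slice at $1-2\varepsilon$, which stays below $1$ when $c$ is added. Together with the previous paragraph, this proves the claim.

An MMS allocation must thus hand out the slices of one direction. In a direction $j\in[n]$, each of the $n-1\geq2$ agents other than $j$ needs the slice $S_{j,1}$, which is impossible. In direction $0$, each agent $i\geq3$ needs $S_{0,i}$. Agent $1$ cannot reach her share with $S_{0,2}$, and she reaches it with $S_{0,1}$ only if she also receives $c$. The only candidate is therefore
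\[A_1=S_{0,1}\cup\{c\},\qquad A_i=S_{0,i}\quad(i\geq2),\]
and it is indeed MMS. It is not EFX, because $v_2(A_2)=1<1+2\varepsilon=v_2(A_1\setminus\{c\})$.
\end{proof}

\section{Conclusion}

There are ordered instances in which every agent can receive her full maximin share, and yet EF1 forces an ordinal loss that grows with $n$. There are also top-$n$ instances in which this loss occurs although the ordered version admits a complete allocation that is both MMS and EFX. Hence no procedure can add EF1 to every attainable ordinal guarantee, or carry every simultaneous guarantee back from the ordered version.

Our lower bound of $n+\Omega(\log^* n)$ remains far from the linear upper bounds of \cite{AR26,HP26}. Our results also do not decide whether the best worst-case $d$ with EF1 exceeds the best worst-case $d$ without it. Finally, it would be interesting to find the smallest number of agents for which EF1 conflicts with an attainable exact MMS guarantee, and to know whether two distinct valuations suffice.

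\end{document}
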